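# When to Measure the Features: Sharp Stability Thresholds for Distribution-Regularized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution-regularized federated learning pulls each client's mean feature toward a delayed average of the other clients' mean features. The algorithm rFedAvg measures these features at a local model, while rFedAvg+ pays for a second synchronization to measure them at the global model. We ask when they should be measured, and answer the question for all fixed averaging rules with finite memory. For strongly convex losses and affine features, a rule is stable at ordinary step sizes on every problem if and only if it weights all local steps equally and preserves the client weights. For every other rule we determine the order of the largest safe step size. With $E\ge2$ local steps, smoothness $L$ and large condition number $\kappa$, it is $\Theta(1/(EL\sqrt\kappa))$ for both rFedAvg and rFedAvg+ under equal client weights, and zero under unequal weights. Averaging the features along the local path allows the step size $1/(2L)$ for every $E$ and $\kappa$, with one synchronization per round. It also keeps bias-free deep ReLU networks with weight decay bounded, uniformly in $E$.**

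## I. Introduction

Federated learning (FL) on non-IID data often adds a penalty that aligns the clients' features. Wang *et al.* [1] penalize the pairwise distances between mean features. A client cannot observe the other clients during local training, so it works against a frozen vector, which we call its *anchor*.

A round produces a whole path of local models, and the anchor could be computed from any of them. The algorithm rFedAvg uses one model per client from the previous round. The algorithm rFedAvg+ waits for the new global model, so that all features are measured at the same, most recent point. Their analysis in [1] assumes bounded gradients and gives the same rate for both, with a better constant for rFedAvg+. This suggests that the time of measurement affects only constants.

In fact it decides whether training is stable. Take two equally weighted clients with the same loss $w^2/2$, mean features $w$ and $4w$, and a unit penalty coefficient. The point $w=0$ minimizes both losses and aligns the features. Yet rFedAvg+ diverges for arbitrarily small step sizes $\eta$ once $\eta E\ge1$ (Sec. VI). Plain FedAvg [2] cannot behave this way on smooth strongly convex losses, because it averages contractions.

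We therefore ask: *which ways of measuring the features preserve the stability of FedAvg, and how much do the others lose?* We assign to each rule an *order* $q$, the degree of the first polynomial on which it disagrees with uniform averaging over the local steps. Our contributions are as follows.

- We prove that the order determines the largest safe step size, with matching upper and lower bounds (Theorem 3). Only the *balanced* rules, those with $q=\infty$, have a safe step size bounded away from zero as $\kappa$ grows.
- We show that rFedAvg and rFedAvg+ have order at most one. The second synchronization does not improve the order of the threshold.
- For a balanced algorithm, rFedAvg-P, we prove an error bound with no bounded-gradient assumption and no restriction on $\eta E$ (Theorem 4). We also prove that it keeps homogeneous networks of any depth bounded (Theorem 5).

## II. Related Work

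**Delayed Statistics in Federated Learning.** Shared feature means appear in [1], FedProto [3], FedFM [4] and FedFA [5]. FedFM measures them at the global model and also has a variant with one synchronization. Rychener *et al.* [6] track a maximum mean discrepancy penalty at the global model and prove convergence when $\eta E$ is below a constant. Khanduri *et al.* [7] study the related failure of local updates on compositional objectives.

Collecting statistics during local training is not our idea. FedFA accumulates features in this way, and FeDXL [8], the closest algorithm to rFedAvg-P, pools predictions from all local steps of the previous round. The analysis of FeDXL covers nonconvex Lipschitz losses, treats the delay as an error, and takes $\eta E\to0$. These works give sufficient conditions for particular algorithms. To our knowledge, the necessity of uniform weighting, its stability for unrestricted $E$, and the sharp thresholds are new.

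**Stability of Local Updates.** The contraction and fixed-point bias of unregularized FedAvg are well understood [9], [10]. Our error bound adapts the perturbed-iterate technique for local SGD [11].

**Frozen Targets and Energy Balance.** An anchor resembles a target in temporal-difference learning. There, stationary weights give stability and other weights can cause divergence [12], [13]. Our case $q=0$ is the analogue of this phenomenon. The order of inner gradient steps can also affect the stability of learning with rebuilt targets [14]. Our positive results use the classical ideas of dissipation inequalities and doubly stochastic weights [15], [16]. Energy errors caused by frozen inputs are also studied in co-simulation [17].

## III. Federated Learning with Delayed Mappings

### A. Distribution Regularization

There are $N\ge2$ clients with weights $p_k>0$ summing to one. Client $k$ has a loss $f_k(w)$ and a mean feature $\delta^k(w)$. The objective of [1] is

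$$F(w)=\sum_kp_k\Big(f_k(w)+\frac{\lambda_0}{N-1}\sum_{j\ne k}\|\delta^k(w)-\delta^j(w)\|^2\Big).\tag{1}$$

In round $c$, client $k$ receives the global model $w_c$ and an anchor $a_c^k$. Starting from $u_{c,0}^k=w_c$, it takes $E$ gradient steps on $f_k+\frac\lambda2\|\delta^k-a_c^k\|^2$, where $\lambda>0$. Write $y_{c,i}^k=\delta^k(u_{c,i}^k)$ and let $J_k$ be the Jacobian of $\delta^k$. Then

$$u_{c,i+1}^k=u_{c,i}^k-\eta\big[\nabla f_k(u_{c,i}^k)+\lambda J_k(u_{c,i}^k)^\top(y_{c,i}^k-a_c^k)\big],\qquad w_{c+1}=\sum_kp_ku_{c,E}^k.\tag{2}$$

### B. Measurement Rules

A *rule* forms each anchor as a fixed convex combination of available features:

$$a_c^k=\sum_{l=0}^{n}\sum_{i=0}^E\sum_{j=1}^NK_{kj}^{l,i}\,y_{c-l,i}^j.\tag{3}$$

Here $n$ is the memory, and $K^{0,i}=0$ for $i>0$. The terms with $l=i=0$ require a second synchronization. We assume that the stochastic matrix $W=\sum_{l,i}K^{l,i}$ is irreducible.

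The *imbalance* of the rule is

$$\nu_{j,i}=\sum_{l,k}p_kK_{kj}^{l,i}-\frac{p_j}{E}\mathbf 1\{i<E\}.\tag{4}$$

It compares the weight that a feature vector receives in the anchors with the weight it has in local training.

**Definition 1.** The *order* of a rule is the least integer $q\ge0$ such that $\sum_i\nu_{j,i}\,i^q\ne0$ for some $j$, with $0^0=1$. If there is none, the rule is *balanced* and $q=\infty$.

By Vandermonde's determinant, a rule is balanced exactly when $\nu=0$. Also, $q\ge1$ exactly when $p^\top W=p^\top$. Every order $1\le q\le E$ occurs: perturb the uniform time weights by a small positive multiple of $(-1)^{q-i}\binom qi$. For finite $q$ put

$$\gamma_j=\frac1{p_j}\sum_i\nu_{j,i}(i/E)^q,\qquad\gamma=\max_j|\gamma_j|>0.$$

## IV. Learning Algorithms

### A. Preliminaries: rFedAvg and rFedAvg+

Both algorithms use $\lambda=2\lambda_0$ and $W_{kj}=1/(N-1)$ for $j\ne k$. The rule of rFedAvg+ has all its mass at $(l,i)=(0,0)$. For rFedAvg, the discussion in [1] suggests $(1,E)$ and the pseudocode gives $(1,0)$. Our results cover both readings.

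The only stationary distribution of this $W$ is uniform, so all three rules have $q=0$ when the weights $p_k$ are unequal. With equal weights and $E\ge2$, they have $q=1$ and $\gamma=(E\pm1)/(2E)\ge1/4$.

### B. rFedAvg-P Algorithm

**Basic Idea.** Each client reports the average of the features along its local path. It has already computed them in its forward passes.

**Algorithm Details.** For $j\ne k$ set

$$W_{kj}=\frac{2\lambda_0(p_k+p_j)}{\lambda(N-1)p_k}.\tag{5}$$

Take the smallest $\lambda$ for which these entries have row sums at most one, and put the remainder on the diagonal.

> **Algorithm 1: rFedAvg-P**
>
> Initialize $w_0$ and $a_0^k=\sum_jW_{kj}\delta^j(w_0)$. For $c=0,\dots,C-1$:
>
> 1. The server sends $(w_c,a_c^k)$ to client $k$.
> 2. Client $k$ runs (2) and returns $u_{c,E}^k$ and $\bar y_c^k=\frac1E\sum_{i<E}y_{c,i}^k$.
> 3. The server sets $w_{c+1}=\sum_kp_ku_{c,E}^k$ and $a_{c+1}^k=\sum_jW_{kj}\bar y_c^j$.

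**Remarks.** Since $p_kW_{kj}=p_jW_{jk}$, the rule is balanced. Differentiating (1) gives

$$\nabla F=\sum_kp_k\Big[\nabla f_k+\lambda J_k^\top\Big(\delta^k-\sum_jW_{kj}\delta^j\Big)\Big],\tag{6}$$

so the algorithm targets the intended objective. For equal weights, (5) gives the matrix of [1] with $\lambda=4\lambda_0$. The choice $\lambda=2\lambda_0$ corresponds to half the penalty in (1). Each client exchanges one feature vector in each direction per round, as in rFedAvg+.

## V. Theoretical Analysis

### A. Notations and Assumptions

Except in Sec. V-E, a *problem* is a family of losses and features, in any dimensions, satisfying the following.

- **A1.** Each $f_k$ is $\mu$-strongly convex and $L_f$-smooth.
- **A2.** Each $\delta^k$ is affine, with Jacobian $A_k$ and $\|A_k\|\le H$.
- **A3.** $L_f+\lambda H^2\le L$.

Write $\kappa=L/\mu$, $T=\eta E$ and $\tau=TL$.

The state $X_c$ consists of $w_c$ and the features of the previous $n$ rounds. A rule is *stable* on a problem if there are $X^*$, $C_0$ and $\rho_0<1$ such that $\|X_c-X^*\|\le C_0\rho_0^c\|X_0-X^*\|$ for all $X_0$ and $c$.

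The *safe step size* $\eta^*$ is the supremum of those $\bar\eta\in[0,1/(2L)]$ for which the rule is stable on every problem whenever $0<\eta\le\bar\eta$. Restricting to quadratic losses defines $\eta^*_{\rm quad}\ge\eta^*$.

### B. Stability Results

In this subsection $X,w,u,y,a$ denote *differences between two runs*, so $y=A_ku$. We omit the client and round indices when they are fixed. Let $h_i$ be the difference of the loss gradients at step $i$, and put

$$g_i=h_i+\lambda A_k^\top(y_i-a),\qquad D_i=\langle h_i,u_i\rangle+\lambda\|y_i-a\|^2.$$

Thus $u_{i+1}=u_i-\eta g_i$.

**Lemma 1.** *We have $\|g_i\|^2\le LD_i$ and*

$$2\langle g_i,u_i\rangle\ge\mu\|u_i\|^2+D_i+\lambda(\|y_i\|^2-\|a\|^2).$$

*Proof.* Cocoercivity gives $\|h_i\|^2\le L_f\langle h_i,u_i\rangle$. The first claim follows from Cauchy–Schwarz and A3. For the second, use $\langle h_i,u_i\rangle\ge\mu\|u_i\|^2$ and

$$2\langle y-a,y\rangle=\|y-a\|^2+\|y\|^2-\|a\|^2.\tag{7}$$

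□

**Lemma 2.** *Suppose that for some $\alpha>0$, every pair of runs satisfies, for each client $j$ and each round,*

$$\lambda\sum_{i=0}^E\nu_{j,i}\|y_i\|^2\le\frac{p_j}E\sum_{i<E}\big[(1-\alpha)\mu\|u_i\|^2+(1-\eta L-\alpha)D_i\big].\tag{8}$$

*Then the rule is stable.*

*Proof.* By Lemma 1,

$$\|u_{i+1}\|^2\le\|u_i\|^2-\eta\big[\mu\|u_i\|^2+(1-\eta L)D_i\big]+\eta\lambda(\|a\|^2-\|y_i\|^2).$$

Sum over steps, clients (with weights $p_k$) and rounds $c<C$. Jensen's inequality gives

$$\|w_{c+1}\|^2\le\sum_kp_k\|u_{c,E}^k\|^2,\qquad\|a_c^k\|^2\le\sum_{l,i,j}K_{kj}^{l,i}\|y_{c-l,i}^j\|^2.$$

Hence the model norms telescope, and the terms $\eta\lambda(\|a\|^2-\|y_i\|^2)$ total at most

$$O(\|X_0\|^2)+T\lambda\sum_{c<C}\sum_{j,i}\nu_{j,i}\|y_{c,i}^j\|^2.$$

Applying (8) and letting $C\to\infty$ yields

$$\sum_{c,k}\sum_{i<E}p_k\big(\mu\|u_{c,i}^k\|^2+D_{c,i}^k\big)=O(\|X_0\|^2).$$

The terms with $i=0$ control $w_c$ and $A_kw_c-a_c^k$. All features of round $c$ are Lipschitz functions of its model and anchors. Therefore $\sum_c\|X_c\|^2\le C_1\|X_0\|^2$, with $C_1>1$ independent of the runs.

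We finish with Datko's argument [18]. Starting from round $c$, the tail $S_c=\sum_{c'\ge c}\|X_{c'}\|^2$ satisfies $S_c\le C_1(S_c-S_{c+1})$. Hence $\|X_c\|^2\le C_1(1-1/C_1)^c\|X_0\|^2$. A power of the state map is thus a contraction, so the state map has a unique fixed point. Take it as the second run. □

**Theorem 1.** *A rule is stable in each of the following cases:*

1. *it is balanced and $\eta\le1/(2L)$;*
2. *$q\ge1$ and $\tau\le\frac14\kappa^{-1/2}$;*
3. *$1\le q<\infty$, the losses are quadratic, and $\tau\le\frac14\kappa^{-1/(2q)}$.*

*Proof.* In case 1, (8) holds with $\alpha=1/2$. In the other cases $\eta L\le1/4$, and $\nu_{j,\cdot}$ is a difference of two nonnegative vectors of mass $p_j$. We verify (8) with $\alpha=1/8$.

*Case 2.* The tail sums $t_{j,i}=\sum_{i'>i}\nu_{j,i'}$ satisfy $|t_{j,i}|\le p_j$. Summation by parts and Lemma 1 give

$$\begin{aligned}\lambda\sum_i\nu_{j,i}\|y_i\|^2&=\lambda\sum_{i<E}t_{j,i}(\|y_{i+1}\|^2-\|y_i\|^2)\\&\le p_jL\sum_{i<E}\big(2\eta\|u_i\|\|g_i\|+\eta^2\|g_i\|^2\big)\\&\le\frac{p_j}E\sum_{i<E}\Big(2\tau\sqrt\kappa\sqrt{\mu\|u_i\|^2D_i}+\tau^2D_i\Big)\\&\le\frac{p_j}E\sum_{i<E}\Big(\tfrac14\mu\|u_i\|^2+\tfrac5{16}D_i\Big).\end{aligned}$$

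*Case 3.* We may assume $q\ge2$. Here $g_{i+1}=(I-\eta G)g_i$ for the constant local Hessian $0\preceq G\preceq LI$. Put $\Gamma=\|g_0\|/L$ and let $\Delta$ be the forward difference in the step index. Then $\|\Delta^ru\|\le(\eta L)^r\Gamma$ for $r\ge1$.

Fix $i<E$. All local iterates have norm at most $\|u_i\|+\tau\Gamma$. The Leibniz formula

$$\Delta^q\|y_m\|^2=\sum_{r=0}^q\binom qr\langle\Delta^ry_m,\Delta^{q-r}y_{m+r}\rangle$$

therefore gives

$$\lambda\max_m\big|\Delta^q\|y_m\|^2\big|\le L(\eta L)^q\big(2\|u_i\|\Gamma+2^q\Gamma^2\big).$$

By Newton's formula, a sequence on $\{0,\dots,E\}$ differs from a polynomial of degree below $q$ by at most $E^q/q!$ times its largest $q$-th difference. The vector $\nu_{j,\cdot}$ annihilates that polynomial and has $\ell_1$ norm at most $2p_j$. So the left side of (8) is at most

$$p_j\tau^qL\big(2\|u_i\|\Gamma+4\Gamma^2\big)\le p_j\big(\tfrac1{16}\mu\|u_i\|^2+\tfrac5{16}L\Gamma^2\big),$$

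where we used $\tau^q\sqrt\kappa\le1/16$. Since $\|g_i\|\ge(1-\tau)\|g_0\|$, Lemma 1 gives $L\Gamma^2\le2D_i$. Averaging over $i$ proves (8). □

### C. Divergence Results

Let $N\ge3$ and $q<\infty$. We use a model in $\mathbb R^N$ with standard basis $(e_k)$ and $\lambda=1$. The features are the scalars $\delta^k(w)=m_ke_k^\top w$, with $m_1=2$ and all other $m_k=1$. One client $k_0$ has extra curvature in the direction

$$v=2(1+\varepsilon)e_1-e_2$$

during a nonempty set $S$ of steps:

$$u_{i+1}^k=u_i^k-\eta\big[\theta u_i^k+m_ke_k(y_i^k-a^k)+\mathbf 1\{k=k_0,i\in S\}\,vv^\top u_i^k\big].\tag{9}$$

For $|\varepsilon|\le1$ and $0\le\theta\le1$, the total curvature is at most $1+4+17=22$. We assume $T\le1/22$.

The local iterates are linear functions of the starting model $w$ and the anchors $a$. Let $\chi(\rho)$ be the determinant of

$$(w,a)\mapsto\Big(\rho w-\sum_kp_ku_E^k,\ \ \Big(a^k-\sum_{l,i,j}\rho^{-l}K_{kj}^{l,i}y_i^j\Big)_k\Big).$$

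**Lemma 3.** *If $\chi(1)<0$, then (9) has a run with $w_c=\rho^cw_0$, where $\rho>1$ and $w_0\ne0$.*

*Proof.* Divide the first $N$ rows by $\rho$ and let $\rho\to\infty$. Since $y_0^j$ does not depend on $a$, the limit is block triangular with identity diagonal. Hence $\chi(\rho)=0$ for some $\rho>1$. A nonzero kernel vector $(w,a)$ gives the run $(w_c,a_c)=\rho^c(w,a)$, with the initial history defined by the same formula. If $w=0$, then $|y_i^j|\le4T|a^j|$, which forces $a=0$. So $w\ne0$. □

**Lemma 4.** *Consider either of the following choices:*

- *(A) $k_0=3$, $S=\{0,\dots,E-1\}$ and $q'=q$;*
- *(B) $q\ge2$, $k_0=1$, $S=\{i_0\}$ and $q'=1$.*

*For a suitable labeling of the clients and choice of $i_0$, there are $T_0,c_0>0$ with the following property. For each $0<T\le T_0$, some $|\varepsilon|\le1$ gives $\chi(1)<0$ for all $0\le\theta\le c_0T^{2q'}$. In (A), the constants depend only on $p,W,q$ and a lower bound on $\gamma$.*

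*Proof.* Let $\Phi(\varepsilon,\theta)=\chi(1)/T^N$. This is the determinant after the first $N$ rows are divided by $T$.

*Step 1: factorization at $\theta=0$.* Put $r_{k,i}=y_i^k-a^k$ and $z_i=v^\top u_i^{k_0}$. These variables obey the closed recursion

$$\begin{aligned}r_{k,i+1}&=(1-\eta m_k^2)r_{k,i}-\eta\mathbf 1\{k=k_0,i\in S\}m_kv_kz_i,\\z_{i+1}&=z_i-\eta m_{k_0}v_{k_0}r_{k_0,i}-\eta\mathbf 1\{i\in S\}\|v\|^2z_i.\end{aligned}\tag{10}$$

Let $\bar r_k$ be the average of $r_{k,i}$ over $i<E$, and $\bar z$ the average of $z_i$ over $S$. Put $\beta=p_{k_0}|S|/E$ and $d_k=a^k-a^1$ for $k\ge2$. The map defining $\Phi(\varepsilon,0)$ is a composition of three linear maps on $\mathbb R^{2N}$:

$$\begin{aligned}(w,a)&\mapsto(r_{\cdot,0},z_0,d)\mapsto(\bar r,\bar z,d)\\&\mapsto\Big((p_km_k\bar r_k+\beta v_k\bar z)_k,\ \ (I-W)a-\Big(\sum_{l,i,j}K_{kj}^{l,i}r_{j,i}\Big)_k\Big).\end{aligned}$$

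The first has determinant $\pm2\varepsilon$, because $z_0=\varepsilon a^1+(1+\varepsilon)r_{1,0}-r_{2,0}-d_2$. The second is $I+O(T)$ by (10). For small $T$ it is invertible, so each $r_{j,i}$ is a linear function of $(\bar r,\bar z)$.

Let $\pi$ be the stationary distribution of $W$. The vector $(I-W)a$ depends only on $d$, and by irreducibility this dependence is a bijection onto $\pi^\perp$. Block elimination shows that the third determinant is a nonzero constant, depending only on $p$ and $W$, times

$$\Omega=\sum_{k,l,i,j}\pi_kK_{kj}^{l,i}r_{j,i}\qquad\text{evaluated at }\ \bar z=1,\quad\bar r_k=-\frac{\beta v_k}{p_km_k}.$$

Consequently $\Phi(0,0)=0$ and $|\partial_\varepsilon\Phi(0,0)|\ge c_1|\Omega|$ for some $c_1>0$, with $\Omega$ taken at $\varepsilon=0$. There $\bar r_1=-\beta/p_1$, $\bar r_2=\beta/p_2$, and all other $\bar r_k$ vanish.

*Step 2: $|\Omega|\ge c_2T^{q'}$ for small $T$.* In (A) we have $v_3=0$, so $r_{j,i}=(1-\eta m_j^2)^ir_{j,0}$. Thus $\Omega=p_3(R_2-R_1)$, where

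$$R_j=\frac{\sum_{k,l,i}\pi_kK_{kj}^{l,i}(1-\eta m_j^2)^i}{(p_j/E)\sum_{i<E}(1-\eta m_j^2)^i}.$$

If $q=0$, then $\pi\ne p$ and $R_j=\pi_j/p_j+O(T)$. Label the clients so that $\pi_1/p_1\ne\pi_2/p_2$.

If $q\ge1$, then $\pi=p$. The binomial expansion and Definition 1 give

$$R_j=1+\gamma_j\frac{(-Tm_j^2)^q}{q!}+O(T^{q+1}).$$

The remainder is uniform in $E$, since $\binom ir/E^r\le1/r!$. Label the clients so that $|\gamma_1|=\gamma$. Then $|4^q\gamma_1-\gamma_2|\ge3\gamma$, which proves the claim.

In (B), again $\pi=p$. Since $\nu\ne0$, some tail sum is nonzero, and we label it $t_{1,i_0}$. Using $\sum_jp_j\bar r_j=0$, summation by parts and (10), we get

$$\Omega=\sum_j\sum_{i<E}t_{j,i}(r_{j,i+1}-r_{j,i})=-\eta\sum_jm_j^2\sum_{i<E}t_{j,i}r_{j,i}-4\eta\,t_{1,i_0}.$$

Now $r_{j,i}=\bar r_j+O(T)$, and $\sum_it_{j,i}=\sum_ii\,\nu_{j,i}=0$ because $q\ge2$. Hence $\Omega=-4Tt_{1,i_0}/E+O(T^2)$, as required.

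*Step 3: choice of $\varepsilon$.* The first $N$ normalized rows are averages of local gradients. For complex $|\varepsilon|,|\theta|\le2$, all entries are therefore bounded by a constant times $(1+O(1)/E)^E=O(1)$. By Cauchy's estimates, the first and second derivatives of $\Phi$ on $|\varepsilon|,|\theta|\le1$ are bounded by some $M=M(N)$.

Put $\Phi'=\partial_\varepsilon\Phi(0,0)$ and $\varepsilon=-\Phi'/(2M)$. For $0\le\theta\le1$,

$$\Phi(\varepsilon,\theta)\le\varepsilon\Phi'+M\varepsilon^2+M\theta=-\frac{\Phi'^2}{4M}+M\theta.$$

This is negative for $\theta\le\Phi'^2/(8M^2)$. Steps 1 and 2 finish the proof. □

**Theorem 2.** *Let $N\ge3$. For each rule of finite order $q$ there is $c_*>0$ such that the following hold for all $\lambda,\mu,L,\eta$.*

1. *If $T\mu\le c_*\min\{1,\tau\}^{2q+1}$, then on some quadratic problem there is a run whose global model grows exponentially. In this problem all losses are minimized at $0$, where all features agree.*
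2. *If $q\ge1$ and $T\mu\le c_*\min\{1,\tau\}^3$, then the rule is not stable on some problem.*

*In part 1, $c_*$ depends only on $p,W,q$ and a lower bound on $\gamma$.*

*Proof.* System (A) is the iteration (2) for the losses

$$f_k(w)=\tfrac\theta2\|w\|^2+\tfrac12\mathbf 1\{k=3\}(v^\top w)^2.$$

Multiply the losses by $s=\min\{L/22,T_0/T\}$ and the features by $\sqrt{s/\lambda}$, and take $\theta=\mu/s$. The resulting iteration is (9) with $T$ replaced by $sT$. Lemma 4 requires $T\mu\le c_0(sT)^{2q'+1}$, which follows from the hypothesis for small $c_*$. Then $\theta\le1$, so A1–A3 hold. Lemma 3 proves part 1, and also part 2 when $q=1$.

For $q\ge2$, we realize system (B) as the linearization of (2) at a fixed point. Take

$$f_k(w)=\tfrac\theta2\|w\|^2+b_k^\top w+\mathbf 1\{k=1\}\psi(v^\top w).$$

Put $G_k=\theta I+m_k^2e_ke_k^\top$ and $\tilde b_k=b_k-m_ka^ke_k$. The local gradient is then $G_ku+\tilde b_k+\mathbf 1\{k=1\}\psi'(v^\top u)v$. We design the local paths from $w=0$ by choosing $\tilde b_k$ and $\psi$.

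For client 1 set $\tilde b_1=-v$, and temporarily replace $\psi'$ at step $i$ by $\omega\,\mathrm{sign}(i-i_0)$. When $\omega=0$, the values $z_i=v^\top u_i^1$ have increments $\eta v^\top(I-\eta G_1)^iv>0$. So for small $\omega>0$, all increments exceed $\omega$. Define $\psi'(x)$ as $x-z_{i_0}$ clipped to $[-\omega,\omega]$. This $\psi$ is convex and 1-smooth, and it reproduces the path. Its second derivative is $1$ near $z_{i_0}$ and $0$ near every other $z_i$.

Set $\tilde b_k=0$ for $k\ge3$. The endpoint $u_E^2=-\eta\sum_{i<E}(I-\eta G_2)^i\tilde b_2$ is an invertible function of $\tilde b_2$, so we can arrange $\sum_kp_ku_E^k=0$. Repeat these paths in every round, define $a$ by (3), and set $b_k=\tilde b_k+m_ka^ke_k$.

This gives a fixed point near which the state map is affine with linear part (B). By Lemmas 3 and 4 it has an eigenvalue above one, so the rule is not stable. Rescaling as before proves part 2. □

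**Theorem 3.** *Let $N\ge3$. For every rule and all sufficiently large $\kappa$, the safe step sizes are as follows, with constants depending only on the rule and the client weights.*

| Order | $\eta^*$ | $\eta^*_{\rm quad}$ |
|---|---|---|
| $q=\infty$ | $1/(2L)$ | $1/(2L)$ |
| $1\le q<\infty$ | $\Theta\big(\kappa^{-1/2}/(EL)\big)$ | $\Theta\big(\kappa^{-1/(2q)}/(EL)\big)$ |
| $q=0$ | $0$ | $0$ |

*For rFedAvg and rFedAvg+ with equal weights and $E\ge2$, both values are $\Theta(1/(EL\sqrt\kappa))$, with constants depending only on $N$. With unequal weights, both are zero.*

*Proof.* Theorem 1 gives the lower bounds. For $\tau\le1$ we have $T\mu=\tau/\kappa$, so the two conditions of Theorem 2 read $c_*\kappa\tau^{2q}\ge1$ and $c_*\kappa\tau^2\ge1$. These give the upper bounds. The statements about the two algorithms follow from Sec. IV-A, where $\gamma\ge1/4$. □

**Remarks.** Delay does not enter the order. A balanced rule may use features that are many rounds old and remain stable, while the fresh features of rFedAvg+ can cause divergence. A better quadrature rule, such as a suitable mixture of rFedAvg and rFedAvg+, improves the exponent on quadratics. On general convex losses, only exact balance improves it.

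### D. Convergence Results

We next bound the error of rFedAvg-P. Each $\nabla f_k$ may now be observed with additive noise $\xi^k$. Given the past, these noises are independent across clients, have mean zero, and satisfy $\mathbb E\|\xi^k\|^2\le\sigma^2$.

Let $w^*$ minimize $F$, and let $a^{*k}=\sum_jW_{kj}\delta^j(w^*)$. Let $\zeta_k$ be the local gradient at $(w^*,a^{*k})$, and put $\zeta^2=\sum_kp_k\|\zeta_k\|^2$. For a tuple $x=(x^k)$, write $\|x\|_p^2=\sum_kp_k\|x^k\|^2$. Since $p^\top W=p^\top$, Jensen's inequality gives

$$\|a_{c+1}\|_p^2\le\|\bar y_c\|_p^2\le\frac1E\sum_{i<E}\|y_{c,i}\|_p^2.\tag{11}$$

**Theorem 4.** *Let $\eta\le1/(2L)$ and let $E$ be arbitrary. The average $\hat w=\frac1{CE}\sum_{c<C}\sum_{i<E}\sum_kp_ku_{c,i}^k$ of Algorithm 1 satisfies*

$$\mathbb E\|\hat w-w^*\|^2\le\Big(\frac1{\eta E\mu}+\kappa\Big)\frac{\|w_0-w^*\|^2}C+\frac{\eta\sigma^2}\mu\sum_kp_k^2+2\kappa\eta^2(E^2\zeta^2+E\sigma^2).$$

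*Proof.* Measure models, features and anchors relative to their values at $w^*$. Lemma 1 and (11) apply to these differences, and $u_{i+1}=u_i-\eta(g_i+\zeta_k+\xi_i^k)$.

Put $\bar\xi_i=\sum_kp_k\xi_i^k$ and $s_i^k=\eta\sum_{i'<i}(\zeta_k+\xi_{i'}^k-\bar\xi_{i'})$. By (6), $\sum_kp_ks_i^k=0$. Also $\mathbb E\|s_i\|_p^2\le\eta^2(E^2\zeta^2+E\sigma^2)$.

The shifted iterates $x_i=u_i+s_i$ start at $w_c$, have average $w_{c+1}$ at $i=E$, and satisfy $x_{i+1}=x_i-\eta g_i-\eta\bar\xi_i$. Lemma 1 gives

$$2|\langle g_i,s_i\rangle|\le\tfrac12D_i+2L\|s_i\|^2,\qquad\eta\|g_i\|^2\le\tfrac12D_i.$$

Expanding the square therefore yields

$$\mathbb E\|x_{i+1}\|_p^2\le\mathbb E\big[\|x_i\|_p^2-\eta\mu\|u_i\|_p^2+\eta\lambda(\|a_c\|_p^2-\|y_i\|_p^2)\big]+\eta Q,$$

where $Q=\eta\sigma^2\sum_kp_k^2+2L\eta^2(E^2\zeta^2+E\sigma^2)$. Let $V_c=\|w_c\|^2+T\lambda\|a_c\|_p^2$. Summing over $i$ and using (11),

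$$\mathbb EV_{c+1}\le\mathbb EV_c-\eta\mu\sum_{i<E}\mathbb E\|u_{c,i}\|_p^2+TQ.$$

Sum over $c$, use $V_0\le(1+TL)\|w_0\|^2$, and apply Jensen's inequality. □

**Remarks.** When $\zeta=\sigma=0$, rFedAvg-P with $\eta=1/(2L)$ halves the error in $O(\kappa)$ rounds. At any safe step size, rFedAvg and rFedAvg+ with $N\ge3$ and $E\ge2$ can need $\Omega(\kappa^{3/2})$ rounds. Indeed, for $f_k=\frac\mu2\|w\|^2$ and $\delta^k=0$, a round multiplies the error by at least $1-T\mu$, and Theorem 3 gives $T\mu=O(\kappa^{-3/2})$.

### E. Extension to Deep Networks

We now drop A1–A3. Each step uses an arbitrary mini-batch, with loss gradient $h(w)$, mean feature $\delta(w)$ and backpropagated Jacobian $J(w)$. The client reports the average of these same mini-batch features. We assume the following, uniformly over mini-batches.

- **B1.** $h$, $\delta$ and $J$ are bounded on bounded sets.
- **B2.** $J(w)w=d\,\delta(w)$ for a constant $d>0$.
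- **B3.** $\langle h(w),w\rangle\ge\mu\|w\|^2-b$ for constants $\mu>0$ and $b\ge0$.

These hold on finite data for a bias-free ReLU network with $d$ feature layers, a linear head, cross-entropy loss $\ell$ and weight decay $\mu$. Assumption B2 is Euler's identity. For B3, the same identity for the logits $z$ shows that the data term contributes $(d+1)\langle\nabla\ell(z),z\rangle$. By convexity this is at least $-(d+1)\ell(0)$.

**Theorem 5.** *Assume B1–B3. For each initialization of rFedAvg-P there are $R$ and $\eta_0>0$ such that all local models have norm at most $R$, for every $\eta\le\eta_0$, every $E$ and every sequence of mini-batches.*

*Proof.* Put $\Lambda=\lambda d$ and $B=2b+1$. Suppose for now that $2\eta\mu\le1$ and that every local gradient $g$ used so far satisfies $\eta\|g\|^2\le1$. By B2, B3 and (7),

$$\|u_{i+1}\|_p^2\le(1-2\eta\mu)\|u_i\|_p^2+\eta B+\eta\Lambda\big(\|a_c\|_p^2-\|y_i\|_p^2-\|y_i-a_c\|_p^2\big).\tag{12}$$

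In particular, for $i'\ge i$ within a round,

$$\|u_{i'}\|_p^2\le\max\Big\{\|u_i\|_p^2,\ \frac{B+\Lambda\|a_c\|_p^2}{2\mu}\Big\}.\tag{13}$$

Let $V_c=\|w_c\|^2+T\Lambda\|a_c\|_p^2$. By (11) and (12), $V_{c+1}>V_c$ is possible only if

$$\frac1E\sum_{i<E}\big(2\mu\|u_i\|_p^2+\Lambda\|y_i-a_c\|_p^2\big)<B.$$

In that case some step $i$ has both $\|u_i\|_p^2\le B/(2\mu)$ and $\|y_i-a_c\|_p^2\le B/\Lambda$. Then B1 bounds $a_c$, and (13) bounds $w_{c+1}$. Moreover $\|a_{c+1}\|_p\le\|\bar y_c\|_p\le\|a_c\|_p+\sqrt{B/\Lambda}$. None of these bounds depends on $\eta$ or $E$. Hence $V_c\le C_2(1+T)$ in all rounds so far, with $C_2$ independent of $\eta$ and $E$.

If $T\le1$, then (12) gives $\|u_{c,i}\|_p^2\le V_c+B\le2C_2+B$. If $T>1$, then $\Lambda\|a_c\|_p^2\le2C_2$. Applying (13) in successive rounds then gives $\|u_{c,i}\|_p^2\le\max\{\|w_0\|^2,(B+2C_2)/(2\mu)\}$. Since every $p_k>0$, we obtain a radius $R$ independent of $\eta$ and $E$.

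By B1, the anchors and gradients are bounded as long as all earlier models lie in the ball of radius $R$. Choose $\eta_0$ so that the initial supposition holds there. Induction on the steps completes the proof. □

## VI. Evaluation

We report no numerical experiments, but evaluate the example of Sec. I in closed form.

**Setting.** Let $N=2$, $p_k=1/2$, $\lambda=1$, $f_k=w^2/2$, $\delta^1=w$ and $\delta^2=4w$. Then $L=17$. Take any $\eta\le1/34$.

**Results.** Under rFedAvg+ the anchors are $4w_c$ and $w_c$, so

$$u_{c,E}^1=\big(2-(1-2\eta)^E\big)w_c,\qquad u_{c,E}^2=\Big(\frac4{17}+\frac{13}{17}(1-17\eta)^E\Big)w_c.$$

For $\eta E\ge1$ and $w_0\ne0$, this gives

$$\frac{w_{c+1}}{w_c}\ge\frac{19}{17}-\frac{e^{-2}}2>1.04.$$

By Theorem 1, rFedAvg-P converges to $0$ on the same problem for every $E$.

For $w_0>0$ this is also a run of a network satisfying B1–B3. Use one ReLU feature, inputs $1$ and $4$, unit weight decay and full batches. Give each client its input once with each of two labels, and initialize the head at zero. The cross-entropy gradient then stays zero. Thus the conclusion of Theorem 5 fails for rFedAvg+.

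## VII. Conclusion

The time at which features are measured determines the stability of distribution-regularized FL. Among fixed averaging rules, exactly the balanced ones retain the step sizes of FedAvg, and the loss for every other rule is governed by its order. Path averaging achieves balance with no second synchronization.

The classification is a worst-case statement for affine features and full participation. For deep networks we have proved boundedness, not convergence. Extending the thresholds to sampled clients remains open.

## References

[1] Y. Wang, Y. Tong, Z. Zhou, R. Zhang, S. J. Pan, L. Fan, and Q. Yang, "Distribution-regularized federated learning on non-IID data," in *ICDE*, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] Y. Tan *et al.*, "FedProto: Federated prototype learning across heterogeneous clients," in *AAAI*, 2022.

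[4] R. Ye, Z. Ni, C. Xu, J. Wang, S. Chen, and Y. C. Eldar, "FedFM: Anchor-based feature matching for data heterogeneity in federated learning," arXiv:2210.07615.

[5] T. Zhou, J. Zhang, and D. H. K. Tsang, "FedFA: Federated learning with feature anchors to align features and classifiers for heterogeneous data," arXiv:2211.09299.

[6] Y. Rychener, D. Kuhn, and Y. Hu, "Global group fairness in federated learning via function tracking," in *AISTATS*, 2025.

[7] P. Khanduri *et al.*, "FedDRO: Federated compositional optimization for distributionally robust learning," arXiv:2311.12652.

[8] Z. Guo, R. Jin, J. Luo, and T. Yang, "FeDXL: Provable federated learning for deep X-risk optimization," in *ICML*, 2023.

[9] Z. Charles and J. Konečný, "On the outsized importance of learning rates in local update methods," arXiv:2007.00878.

[10] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson-Romberg," arXiv:2412.01389.

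[11] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[12] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *ICML*, 1995.

[13] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[14] X. Zhang and X. Zhang, "Reversing two gradient steps can destabilize learning with rebuilt targets," arXiv:2612.01025.

[15] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[16] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[17] T. Moshagen, "On meeting energy balance errors in cosimulations," arXiv:1706.07273.

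[18] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.
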